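# The Cost of Invariance in Design-based Inference: On How Conservative a Variance Estimator Must Be in the Worst Experimental Design

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines how conservative a design-based variance estimator is forced to be when treatment effects are constant. Under complete randomization, Neyman's (1923) estimator is conservative for all potential outcomes and unbiased under constant effects. Middleton (2021a) extends variance bounds to arbitrary designs and singles out the *invariant* bounds, which ignore a constant added to any arm. His example, for paired randomization, again loses nothing under constant effects. How much can be lost in other designs?

Among designs under which arm means are consistently estimated, the worst unavoidable inflation depends only on the allocation and the contrast. **It is $k-1$ for $k$ equal arms, and for two arms it is the kurtosis of the treatment indicator.** One closed-form, nonnegative estimator attains this factor asymptotically in every such design. In some designs no conservative estimator, quadratic or otherwise, does better. For factorial effects in designs with $q$ crossed randomizations, the factor is exactly $q$ in finite samples.

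Past work has computed optimal quadratic bounds for a given design (Harshaw, Middleton and Sävje, 2021) and has shown that exactness under the sharp null can force a quadratic estimator to be trivial (Klosin and Roth, 2026). The results here give the size of the worst unavoidable loss, over all estimators.

### 1.1 Model and notation

The notation follows Middleton (2021a). There are $n$ units and $k$ arms. The potential outcome $y_{ri}$ belongs to the *cell* $(r,i)$, and $y\in\mathbb R^{kn}$ stacks these values by arm. The diagonal matrix $\mathbf R$ holds the assignment indicators $R_{ri}$, and $\boldsymbol\pi:=\mathrm E\mathbf R$ holds their probabilities $\pi_{ri}>0$. The data are $(\mathbf R,\mathbf Ry)$.

Write $\mathbf J$ for a matrix of ones, $\mathbf P:=\mathbf J_n/n$ and $\mathbf H:=\mathbf I_n-\mathbf P$. The intercept matrix is $\mathbb 1:=\mathbf I_k\otimes 1_n$. The first-order design matrix is
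$$\mathbf d:=\operatorname{Cov}(\boldsymbol\pi^{-1}\mathbf R1_{kn}),$$
with $n\times n$ blocks $\mathbf d_{rs}$. Its diagonal entries are the odds $\theta_{ri}:=(1-\pi_{ri})/\pi_{ri}$. An entry is $-1$ exactly when its two cells are never observed together.

A matrix $\tilde{\mathbf d}\succeq\mathbf d$ is a *bounding matrix*. It is *identified* if it vanishes wherever $\mathbf d=-1$, and *invariant* if $\tilde{\mathbf d}\mathbb 1=0$.

Fix a contrast $c\neq0$ with $\sum_rc_r=0$. The estimand is $\delta:=\sum_rc_r\bar y_r$, where $\bar y_r$ is the population mean of arm $r$. The variance to be bounded is
$$V(y):=z_c'\mathbf dz_c,\qquad (z_c)_{ri}:=c_r(y_{ri}-\bar y_r)/n,$$
which is that of the first-order Taylor approximation to the Hajek estimator.

Call a design *regular* if arm $r$ has a fixed size $n_r$ and $\pi_{ri}=\pi_r:=n_r/n$ for all $i$. In that case write $\theta_r$ for the odds. In a regular design $\mathbf d\mathbb 1=0$. The Horvitz–Thompson, Hajek and contrast-of-means estimators are then one unbiased estimator $\widehat\delta$, and $V(y)$ is its exact variance. All lower bounds below concern regular designs.

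Finally, with $\|\cdot\|$ the spectral norm, let
$$\eta:=\max_r\|\mathbf d_{rr}\|/n .$$
This is the largest variance of a Horvitz–Thompson arm mean over outcomes with mean square one. So $\eta\to0$ expresses consistency (cf. Chang, 2023).

## 2 The inflation factor

### 2.1 Definition

A *variance estimator* is a measurable function $\widehat V$ of the data that is bounded below by a polynomial in the observed outcomes. This covers all nonnegative estimators and all quadratic ones. It is *conservative* if $\mathrm E\widehat V\ge V(y)$ for every fixed $y$.

Conservative estimators will be compared on populations drawn from the *additive model*
$$y_{ri}=\mu_r+\varepsilon_i,$$
where the $\varepsilon_i$ are independent standard normal variables, independent of $\mathbf R$. The model serves only to measure conservativeness. Let $\mathrm E_\mu$ average over both $\varepsilon$ and $\mathbf R$, and let $v:=\mathrm E_\mu V(y)$, which does not depend on $\mu$. In every regular design, conditioning on $\mathbf R$ gives $v=\sum_rc_r^2/n_r$.

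**Definition 2.1 (Inflation factor).** For a design and contrast with $v>0$,
$$\rho:=\inf_{\widehat V\text{ conservative}}\ \sup_{\mu\in\mathbb R^k}\ \frac{\mathrm E_\mu\widehat V}{v}.$$

**Remark 1.** For an unbiased estimator of an invariant bound, the ratio does not depend on $\mu$. The supremum lets other estimators compete as well. It also rules out $\widehat\delta^{\,2}$, which is conservative and is exact at $\mu=0$, but always gives a $t$-statistic of $\pm1$.

### 2.2 The worst design

Define the weighted average of the odds
$$\kappa:=\frac{\sum_{r,i}\theta_{ri}\,c_r^2/\pi_{ri}}{\sum_{r,i}c_r^2/\pi_{ri}}.$$

**Theorem 2.2 (Sharp worst-case inflation).**

(a) *Every regular design with $\eta<1$ has $\rho\le\kappa/(1-\eta)$. For arbitrary designs with assignment probabilities bounded away from zero, $\rho\le\kappa+O(\eta)$ as $\eta\to0$.*

(b) *For every rational allocation $(\pi_1,\dots,\pi_k)$, there is a sequence of regular designs with $\eta\to0$ in which $\rho\ge\kappa$ for every contrast.*

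(c) *Let $w\ge2$, and suppose there are either $2^w$ equal arms, or two arms with $\pi_1=2^{-w}$. For every $\epsilon>0$ there is a sequence of regular designs with $n\to\infty$ in which $\mathbf d$ has a bounded number of nonzero entries per row and $\rho\ge\kappa-\epsilon$ for every contrast.*

Part (a) is proved in Section 3, and parts (b) and (c) in Section 4. The designs in (c) satisfy Middleton's condition for root-$n$ consistency, that the absolute entries of $\mathbf d$ sum to $O(n)$.

<u>Example</u> (*Common allocations*): With $k$ equal arms, $\kappa=k-1$ for every contrast. With two arms and treatment probability $\pi$,
$$\kappa=\frac1{\pi(1-\pi)}-3,$$
the kurtosis of a Bernoulli($\pi$) variable. So at 1:1 allocation nothing need be lost asymptotically, whatever the design. At 1:3 the worst design forces a factor of $7/3$, and at 1:9 a factor of $73/9$. △

**Remark 2.** Mukerjee, Dasgupta and Rubin (2018) construct estimators that are unbiased under constant effects, subject to conditions on the zero joint probabilities. Klosin and Roth (2026) obtain one from the connected components of the graph of $-1$ entries. When that graph is connected, they show that $\widehat\delta^{\,2}$ is the only conservative quadratic estimator that is exact under the sharp null. That result allows the loss to be asymptotically negligible, or to be avoided by a nonquadratic estimator. Parts (b) and (c) show that neither holds in general.

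**Remark 3.** The bound of Aronow and Samii (2017) has no guarantee like (a). At $\mu=0$ it exceeds the Horvitz–Thompson variance on average by $n^{-2}\sum_{r,i}c_r^2(\Delta_{ri}-1)$, where $\Delta_{ri}$ counts the $-1$ entries in row $(r,i)$. Relative to $v$, this is unbounded at any fixed allocation.

## 3 An invariant bound for any design

### 3.1 Residual-based variance estimators

The construction applies to any linear estimator, so it is stated in that generality. Let $\mathbb x$ be a matrix of regressors with $kn$ rows whose column space contains that of $\mathbb 1$. Define
$$\mathbf M:=\mathbf R-\mathbf R\mathbb x(\mathbb x'\mathbf R\mathbb x)^+\mathbb x'\mathbf R,\qquad \widehat u:=\mathbf My,\qquad \mathbf L:=\mathrm E\mathbf M,$$
where $+$ denotes the Moore–Penrose inverse. Thus $\mathbf M$ is an orthogonal projection and $\widehat u$ holds the observed OLS residuals. The exact or linearized variance of any linear estimator has the form $y'\mathbf gy$ for a known $\mathbf g\succeq0$.

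**Theorem 3.1.** *A conservative estimator of $y'\mathbf gy$ that depends only on $(\mathbf R,\widehat u)$ exists if and only if $\ker\mathbf L\subseteq\ker\mathbf g$. In that case*
$$\widehat V^*:=\widehat u'\,\mathbf L^+\mathbf g\,\mathbf L^+\widehat u$$
*is such an estimator. It is nonnegative, and $\mathrm E_\mu\widehat V^*=\operatorname{tr}(\mathbf g\mathbf L^+)$ for all $\mu$.*

*Proof.* If $\mathbf Lx=0$, then $\mathrm E\|\mathbf Mx\|^2=x'\mathbf Lx=0$. The residuals of $y=tx$ therefore vanish for every $t$, so the expectation of a residual-based estimator does not depend on $t$. It can dominate $t^2x'\mathbf gx$ for all $t$ only if $\mathbf gx=0$.

Conversely, the kernel condition gives $\mathbf g^{1/2}\mathbf L^+\mathbf L=\mathbf g^{1/2}$. So $\mathbf g^{1/2}\mathbf L^+\widehat u$ is unbiased for $\mathbf g^{1/2}y$, and Jensen's inequality gives $\mathrm E\widehat V^*\ge y'\mathbf gy$.

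In the additive model, given $\mathbf R$, the vector $\mathbf Ry$ has mean $\mathbf R\mathbb 1\mu$ and covariance $\mathbf R$. Hence $\widehat u$ has mean zero and covariance $\mathbf M$. It follows that $\mathrm E_\mu\widehat V^*=\operatorname{tr}(\mathbf L^+\mathbf g\mathbf L^+\mathbf L)=\operatorname{tr}(\mathbf g\mathbf L^+)$. ∎

**Remark 4.** Inserting an unbiased vector estimate into the variance formula is the direct imputation idea of Chattopadhyay and Imbens (2024). They also obtain asymptotic unbiasedness under constant effects for many 1:1 designs, which is the case $\kappa=1$. The vector $\mathbf L^+\widehat u$ is the analogue of the classical intrablock estimator. Middleton (2021b) pursues residual-based estimators through a fourth-order tensor correction whose unbiasedness rests on a conjecture. Theorem 3.1 does not use that conjecture.

### 3.2 Proof of the upper bound

From here on, take $\mathbb x=\mathbb 1$ and $y'\mathbf gy=V(y)$. Then $\mathbf L$ is block diagonal. If $a_r$ is the indicator vector of arm $r$, its blocks are
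$$\mathbf L_r=\mathrm E\big[\operatorname{diag}(a_r)-a_ra_r'/(1'a_r)\big],$$
with $0/0:=0$. This is a weighted Laplacian of the graph joining units that can be in arm $r$ together. If all $k$ graphs are connected, the kernel condition holds and
$$\mathrm E_\mu\widehat V^*=n^{-2}\sum_rc_r^2\operatorname{tr}(\mathbf H\mathbf d_{rr}\mathbf H\mathbf L_r^+).\tag{1}$$

**Theorem 3.2 (Regular designs).** *A regular design has an identified invariant bounding matrix if and only if $\eta<1$. In that case $\widehat V^*$ is unbiased for such a bound, and*
$$\mathrm E_\mu\widehat V^*=\sum_r\frac{c_r^2}{n_r}\sum_{l=1}^n\frac{\lambda_{rl}}{n-\lambda_{rl}}\ \le\ \frac{\kappa v}{1-\eta},$$
*where $\lambda_{r1},\dots,\lambda_{rn}$ are the eigenvalues of $\mathbf d_{rr}$.*

*Proof.* Since $\mathrm Ea_ra_r'=\pi_r^2(\mathbf d_{rr}+\mathbf J)$, we have $\mathbf L_r=\pi_r(\mathbf H-\mathbf d_{rr}/n)$. Thus $\eta\le1$, with strict inequality exactly when all the graphs are connected.

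Suppose $\eta<1$, and let $\tilde{\mathbf d}:=\mathrm E[\mathbf M\mathbf L^+\mathbf d\mathbf L^+\mathbf M]$. Then $\mathrm E\widehat V^*=z_c'\tilde{\mathbf d}z_c$. The matrix $\tilde{\mathbf d}$ bounds $\mathbf d$ by Theorem 3.1 applied with $\mathbf g=\mathbf d$. It is identified because $\mathbf M=\mathbf R\mathbf M\mathbf R$, and invariant because $\mathbf M\mathbb 1=0$. The displayed equality follows from (1), and the inequality from $\sum_l\lambda_{rl}=n\theta_r$.

Suppose instead that the graph of arm $r$ is disconnected, and let $x$ indicate one component. For an identified $\tilde{\mathbf d}$, the block $\tilde{\mathbf d}_{rr}$ vanishes between components, so invariance forces $\tilde{\mathbf d}_{rr}x=0$. But $\mathbf L_rx=0$ gives $x'\mathbf d_{rr}x=n\,x'\mathbf Hx>0$. So $\tilde{\mathbf d}$ is not a bounding matrix. ∎

**Theorem 3.3 (Arbitrary designs).** *Let $\underline\pi:=\min_{r,i}\pi_{ri}$, and suppose $\gamma:=6\eta/\underline\pi^2<1$. Then $\widehat V^*$ is conservative and*
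$$\frac{\mathrm E_\mu\widehat V^*}{v}\le\frac{\kappa+2\eta/\underline\pi}{(1-\gamma)(1-\eta)}.$$

The proof is in Appendix B. Theorems 3.2 and 3.3 together give Theorem 2.2(a).

**Remark 5.** Without centering, the same construction gives the bounding matrix $\mathbf d+\mathbf d\circ\mathbf d$, where $\circ$ is elementwise multiplication. The added term is positive semidefinite by the Schur product theorem, and it equals $1$ wherever $\mathbf d=-1$. Its diagonal, $\theta_{ri}^2$, is the source of $\kappa$. This is wasteful under complete randomization, except at 1:1. The next section shows that some designs require all of it.

## 4 Lower bounds

### 4.1 Indistinguishable populations

The lower bounds use the classical device of two priors with the same law for the data. Write $\mathbf A\equiv\mathbf B$ if two $kn\times kn$ matrices agree at every entry where $\mathbf d\ne-1$.

**Definition 4.1 (Mimicking covariance).** A matrix $\boldsymbol\Sigma\succeq0$ is a *mimicking covariance* with *shift* $\boldsymbol\Gamma$, a symmetric $k\times k$ matrix, if
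$$\boldsymbol\Sigma\mathbb 1=0\qquad\text{and}\qquad\boldsymbol\Sigma\equiv\mathbf I+\boldsymbol\Gamma\otimes\mathbf P.$$

**Lemma 4.2.** *If a regular design has a mimicking covariance with shift $\boldsymbol\Gamma$, then*
$$\rho\ \ge\ \rho_\Gamma:=1+\frac{c'\boldsymbol\Gamma c}{\sum_rc_r^2/\pi_r}.$$
*In particular, $\rho_\Gamma=\kappa$ when $c'\boldsymbol\Gamma c=\sum_rc_r^2(\theta_r^2-1)$.*

*Proof.* Choose $t\ge0$ with $\boldsymbol\Gamma+t\mathbf I\succeq0$. Let population A follow the additive model with $\mu\sim N(0,(\boldsymbol\Gamma+t\mathbf I)/n)$. Its covariance is $\mathbf J_k\otimes\mathbf I+(\boldsymbol\Gamma+t\mathbf I)\otimes\mathbf P$. Let population B be centered Gaussian with covariance $\boldsymbol\Sigma+t\mathbf I_k\otimes\mathbf P$. Both are drawn independently of $\mathbf R$.

Since $\mathbf J_k\otimes\mathbf I\equiv\mathbf I$, the two covariances agree on the cells revealed by any possible assignment. The data therefore have the same law under A and B. For conservative $\widehat V$,
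$$\sup_\mu\mathrm E_\mu\widehat V\ \ge\ \mathrm E_A\widehat V=\mathrm E_B\widehat V\ \ge\ \mathrm E_BV(y).$$
The polynomial lower bound on $\widehat V$ justifies the iterated expectations.

Because $V$ ignores arm shifts, the last term can be computed under $y\sim N(0,\boldsymbol\Sigma)$. There $\delta=0$, so it equals $\mathrm E\widehat\delta^{\,2}$. Given $\mathbf R$, we have $\widehat\delta=a'y$ with $a_{ri}=c_rR_{ri}/n_r$. The vector $a$ is supported on observed cells and satisfies $\mathbb 1'a=c$. Hence
$$a'\boldsymbol\Sigma a=v+c'\boldsymbol\Gamma c/n=\rho_\Gamma v.$$
The last claim follows from $\theta_r^2-1=(\theta_r-1)/\pi_r$. ∎

Taking $\boldsymbol\Sigma=\mathbf J_k\otimes\mathbf H$ shows that $\rho\ge1$ in every regular design. Mimicking covariances also limit confidence intervals, whether or not these come from a variance estimator.

**Lemma 4.3.** *Suppose $\rho_\Gamma>0$, and let $\widehat h\ge0$ be any function of $(\mathbf R,\widehat u)$. Averaged over $y\sim N(0,\boldsymbol\Sigma)$, the coverage of $\widehat\delta\pm\widehat h$ is at most $2\Phi\big(\mathrm E_\mu\widehat h/\sqrt{\rho_\Gamma v}\big)-1$.*

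*Proof.* Given $\mathbf R$, the residuals have covariance $\mathbf M\boldsymbol\Sigma\mathbf M=\mathbf M$, as in the additive model. Their covariance with $\widehat\delta$ is $\mathbf M\boldsymbol\Sigma a=\mathbf Ma=0$. So $\widehat\delta-\delta\sim N(0,\rho_\Gamma v)$ independently of $\widehat h$. Apply Jensen's inequality to the normal distribution function $\Phi$, which is concave on $[0,\infty)$. ∎

Thus an interval whose mean half-length in the additive model is $1.96\sqrt v$ has average coverage at most $0.84$ if $\rho_\Gamma=2$, and at most $0.51$ if $\rho_\Gamma=73/9$.

### 4.2 Designs attaining the bound for every allocation

Choose $m$ so that every $m_r:=m\pi_r$ is an integer. Take one unit for each map $u:\{1,\dots,m\}\to\{1,\dots,k\}$ whose preimages $A_r(u):=u^{-1}(r)$ have sizes $m_r$. Draw $\omega$ uniformly from $\{1,\dots,m\}$ and assign unit $u$ to arm $u(\omega)$. By symmetry, this design is regular.

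Let $\boldsymbol\Xi$ be the $n\times m$ matrix with entries $1\{\omega\in A_r(u)\}/\pi_r-1$, so that $\mathbf d_{rr}=\boldsymbol\Xi\boldsymbol\Xi'/m$. The matrix $\boldsymbol\Xi'\boldsymbol\Xi/n$ has diagonal $\theta_r$, constant off-diagonal entries and zero row sums. Its norm is therefore $\theta_rm/(m-1)$. Hence
$$\eta=\max_r\theta_r/(m-1),$$
which tends to zero as $m\to\infty$.

When $m_r+m_s\le m$, let $\mathbf T_{rs}$ be the $n\times n$ matrix whose row $u$ averages over the units $u'$ with $A_s(u')\cap A_r(u)=\emptyset$. It is supported on the $-1$ entries of $\mathbf d_{rs}$. By symmetry it is doubly stochastic, and $\mathbf T_{rs}'=\mathbf T_{sr}$.

The next lemma is the standard calculation of Kneser graph eigenvalues (cf. Lovász, 1979), carried out for two set sizes.

**Lemma 4.4.** *Suppose $\pi_s\le1/2$ and $r\ne s$. The space $1_n^\perp$ is spanned by common eigenvectors of $\mathbf T_{ss}$ and $\mathbf T_{sr}\mathbf T_{rs}$. Each pair of eigenvalues is either $(0,0)$ or $((-1)^j\alpha_j,\sigma_j)$ for some $j\ge1$, where*
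$$0\le\alpha_j\le\theta_s^{-j}\le1,\qquad 0\le\sigma_j\le(\theta_r\theta_s)^{-j}\le1.$$

*Proof.* Both matrices are symmetric, and their ranges consist of functions of $A_s(u)$. So both vanish on the orthogonal complement of those functions.

For distinct points $a_1,b_1,\dots,a_j,b_j$, put
$$\chi(A):=\prod_{l=1}^j\big(1\{a_l\in A\}-1\{b_l\in A\}\big).$$
Because $m_s\le m/2$, these products with $0\le j\le m_s$ span all functions on the $m_s$-subsets of $\{1,\dots,m\}$ (Filmus, 2016). Those with $j\ge1$ have mean zero.

Let $B$ be a uniform $t$-subset of the complement of $A$, and let $(t)_j$ denote the falling factorial. For $j\le m-|A|$,
$$\mathrm E\chi(B)=(-1)^j\frac{(t)_j}{(m-|A|)_j}\,\chi(A).$$
Indeed, both sides vanish unless $A$ splits every pair $\{a_l,b_l\}$. If it does, $\chi(B)$ equals $(-1)^j\chi(A)$ when $B$ contains the $j$ listed points outside $A$, and is zero otherwise.

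So $\chi(A_s(u))$ is a common eigenvector, with
$$\alpha_j=\frac{(m_s)_j}{(m-m_s)_j},\qquad\sigma_j=\frac{(m_s)_j}{(m-m_r)_j}\cdot\frac{(m_r)_j}{(m-m_s)_j}.$$
The bounds follow from $(a)_j/(b)_j\le(a/b)^j$ for integers $a,j\le b$. ∎

*Proof of Theorem 2.2(b).* Suppose $\mathbf Y$ is symmetric, is supported where $\mathbf d=-1$, and satisfies
$$\mathbf Y\mathbb 1=\mathbb 1\boldsymbol\Lambda,\qquad x'\mathbf Yx\le\|x\|^2\ \text{ whenever }\mathbb 1'x=0.\tag{2}$$
Then $\mathbf I-\mathbf Y+(\boldsymbol\Lambda-\mathbf I)\otimes\mathbf P$ is a mimicking covariance with shift $\boldsymbol\Lambda-\mathbf I$. By Lemma 4.2, it suffices to find such a $\mathbf Y$ with $c'\boldsymbol\Lambda c=\sum_rc_r^2\theta_r^2$.

If every $\pi_r\le1/2$, let $\mathbf Y$ be block diagonal with blocks $\theta_r^2\mathbf T_{rr}$. On $1_n^\perp$, positive eigenvalues of $\mathbf T_{rr}$ occur only for even $j\ge2$, so they are at most $\theta_r^{-2}$. Thus (2) holds with $\boldsymbol\Lambda=\operatorname{diag}(\theta_r^2)$.

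Otherwise, say $\pi_1>1/2$, so that $\theta_1<1<\theta_s$ for $s>1$. Put
$$\Theta:=\sum_{s>1}c_s^2\theta_s>0,\qquad p_s:=c_s^2\theta_s/\Theta,\qquad t:=\theta_1^2c_1^2/\Theta.$$
Since $1/\theta_s\le\pi_s/\pi_1$, the Cauchy–Schwarz inequality gives
$$c_1^2=\Big(\sum_{s>1}c_s\Big)^2\le\Theta\sum_{s>1}\theta_s^{-1}\le\Theta\theta_1.$$
So $t<1$. For $s>1$, set
$$b_s:=\theta_1^2\theta_sc_1c_s/\Theta,\qquad e_s:=\theta_s^2-t\theta_s\ge0.$$
Let $\mathbf Y_{1s}=\mathbf Y_{s1}'=b_s\mathbf T_{1s}$ and $\mathbf Y_{ss}=e_s\mathbf T_{ss}$, with all other blocks zero. Then
$$c'\boldsymbol\Lambda c=2\theta_1^2c_1^2+\sum_{s>1}c_s^2\theta_s^2-t\Theta=\sum_rc_r^2\theta_r^2.$$

It remains to check the inequality in (2). Because $b_s^2=p_st\theta_1^2\theta_s$,
$$2b_sx_1'\mathbf T_{1s}x_s\le p_s\|x_1\|^2+t\theta_1^2\theta_s\|\mathbf T_{1s}x_s\|^2.$$
The $p_s$ sum to one. By Lemma 4.4, it is therefore enough that
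$$t\theta_1^2\theta_s\sigma_j+(-1)^je_s\alpha_j\le1\qquad\text{for }j\ge1.$$
For $j=1$ the left side is at most $t\theta_1<1$. For $j\ge2$ it is at most $t/\theta_s+e_s/\theta_s^2=1$. ∎

### 4.3 Crossed randomizations

The designs of Section 4.2 have very few possible assignments. Inflation also occurs in familiar designs, where it comes from overlapping clusterings.

Consider $N$ items with $q$ partitions. Let $\mathbf P_j$ project onto the vectors that are constant on the classes of partition $j$. Let $\mathbf P_0:=\mathbf J_N/N$ and $\mathbf Q_j:=\mathbf P_j-\mathbf P_0$. Let $h_1,\dots,h_q\in\{\pm1\}^K$ each sum to zero.

Consider pairs $(a,i)$, where $a$ is one of the $K$ coordinates and $i$ is an item. Call $(a,i)$ and $(a',i')$ *compatible* if both of the following hold:

- $i=i'$ implies $a=a'$;
- $h_j(a)=h_j(a')$ whenever $i$ and $i'$ share a class of partition $j$.

**Lemma 4.5.** *Suppose $\beta>0$ and $\beta\sum_j\mathbf Q_j\preceq\mathbf I$. Then*
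$$\mathbf Z:=\mathbf J_K\otimes\Big(\mathbf I-\mathbf P_0-\beta\sum_j\mathbf Q_j\Big)+\beta\sum_jh_jh_j'\otimes\mathbf Q_j$$
*is positive semidefinite and satisfies $\mathbf Z(\mathbf I_K\otimes1_N)=0$. At compatible entries it agrees with*
$$\mathbf I+\Big\{(\beta q-1)\mathbf J_K-\beta\sum_jh_jh_j'\Big\}\otimes\mathbf P_0.$$

*Proof.* Every Kronecker factor in the definition is positive semidefinite, and every right factor annihilates $1_N$. At compatible entries, $\mathbf J_K\otimes\mathbf I$ agrees with $\mathbf I$, and $(\mathbf J_K-h_jh_j')\otimes\mathbf P_j$ vanishes. Expanding $\mathbf Q_j=\mathbf P_j-\mathbf P_0$ gives the result. ∎

In a *$q$-way crossed design*, the units form a complete $m_1\times\dots\times m_q$ array, with each $m_j\ge4$ even. Factor $j$ is set to $+1$ on a uniformly chosen half of the $m_j$ slices in direction $j$, and to $-1$ on the rest. The $q$ choices are independent. The arms are the $k=2^q$ level combinations $r\in\{\pm1\}^q$.

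**Theorem 4.6 (Crossed designs).** *In a $q$-way crossed design, $\rho=q$ for every contrast with $|c_r|$ constant. This includes every main effect and interaction.*

*Proof.* Scale $c$ so that $c_r=\pm1$. The partitions into slices give mutually orthogonal projections $\mathbf Q_j$. So Lemma 4.5 applies with $\beta=1$, $K=k$ and $h_j(r)=r_j$. Cells that can be observed together are compatible.

Conjugating $\mathbf Z$ by $\operatorname{diag}(c)\otimes\mathbf I$ therefore gives a mimicking covariance with $c'\boldsymbol\Gamma c=(q-1)k^2$. Since $\sum_rc_r^2/\pi_r=k^2$, Lemma 4.2 gives $\rho\ge q$.

For the reverse inequality, let $W_{-j}$ denote the assignments of all factors other than $j$. The Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986) gives
$$V(y)\le\sum_j\mathrm E\operatorname{Var}(\widehat\delta\mid W_{-j}).$$
Fix $W_{-j}$. For a slice $g$ in direction $j$, let $\bar y_{r,g}$ be the mean of $y_r$ over the units of $g$ whose other factors match $r$. Put $t_g(\pm):=\sum_{r:\,r_j=\pm1}c_r\bar y_{r,g}$.

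Then $\widehat\delta$ is the difference in means in a completely randomized experiment on the slices, with potential outcomes $t_g(+)$ and $-t_g(-)$. Neyman's estimator $\widehat V_j$ for that experiment is conservative for the conditional variance. So $\sum_j\widehat V_j$ is conservative for $V(y)$.

In the additive model, given $\mathbf R$, the observed $t_g$ are independent, and they are identically distributed within each level. Hence $\mathrm E_\mu[\widehat V_j\mid\mathbf R]=\operatorname{Var}_\mu(\widehat\delta\mid\mathbf R)=v$, and $\rho\le q$. ∎

<u>Example</u> (*$2\times2$ factorial experiment*): Consider the average marginal effect of treatment A with four equal arms. Complete randomization has $\rho=1$. Randomizing A to rows and B to columns has $\rho=2$, however large the array. By Theorem 2.2, no sequence of designs with $\eta\to0$ exceeds $3$ in the limit, and some root-$n$ consistent designs come arbitrarily close to $3$. △

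**Remark 6.** Sums of one-way cluster-robust estimators appear in Davezies, D'Haultfœuille and Guyonvarch (2018). Yap (2023) shows that the two-way sum is conservative in a design-based setting, while the version that corrects its double counting need not be. Yap (2026) and Tian, Liu, Shi and Ding (2026) optimize over classes of quadratic estimators in related settings. Theorem 4.6 shows that in the additive model no conservative estimator can remove any of the double counting uniformly in $\mu$.

### 4.4 Root-$n$ consistent designs attaining the bound

A crossed design with $K$ arms uses $\log_2K$ clusterings. The construction below uses $K-1$, one for each factorial contrast, and keeps the clusters of bounded size. It needs a known consequence of the theorem of Marcus, Spielman and Srivastava (2015), which is derived in Appendix B.

**Lemma 4.7.** *For $0<\epsilon\le1/2$ there is a constant $C_\epsilon$ with the following property. Let $\mathbf A$, of rank $D\ge1$, be the average of $ff'$ over a finite family of vectors, each satisfying $f'\mathbf A^+f=D$. Then over some subfamily of at most $C_\epsilon D$ vectors, the average of $ff'$ lies between $(1-\epsilon)\mathbf A$ and $(1+\epsilon)\mathbf A$.*

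*Proof of Theorem 2.2(c).* Let $K=2^w$ and $q=K-1$. Index the partitions by the nonzero $j\in\mathbb F_2^w$, and put $h_j(a):=(-1)^{j\cdot a}$ for $a\in\mathbb F_2^w$. Fix $0<\epsilon\le1/2$. Let $m=2^\ell$, where $\ell\to\infty$.

*Step 1: the partitions.* For an $\ell\times w$ matrix $\phi$ over $\mathbb F_2$, let $f_\phi\in\mathbb R^{qm}$ indicate the $q$ pairs $(j,\phi j)$. When $\phi$ is uniform, the vectors $\phi j$ are uniform and pairwise independent. So the average of $f_\phi f_\phi'$ is
$$\mathbf A=m^{-1}\mathbf I+m^{-2}(\mathbf J_q-\mathbf I_q)\otimes\mathbf J_m.$$
Its nonzero eigenvalues are $q/m$, once, and $1/m$, with multiplicity $q(m-1)$. By translation symmetry, $f_\phi'\mathbf A^+f_\phi$ is the same for all $\phi$. It therefore equals the rank, $D=q(m-1)+1$.

Let $\mathcal B$ be the set of matrices selected by Lemma 4.7. Its size $N$ satisfies $D\le N\le C_\epsilon qm$. Partition $j$ groups the elements of $\mathcal B$ by the value of $\phi j$.

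Let $\mathbf F$ have rows $f_\phi'$ for $\phi\in\mathcal B$. The class sizes are the diagonal entries of $\mathbf F'\mathbf F$. They lie between $(1-\epsilon)N/m$ and $(1+\epsilon)N/m$, and so are at most $2C_\epsilon q$. It follows that
$$\sum_j\mathbf P_j\preceq\frac{m}{(1-\epsilon)N}\,\mathbf F\mathbf F'.$$
The second largest eigenvalue of $\mathbf F\mathbf F'$ is at most $(1+\epsilon)N/m$, and $1_N$ is a top eigenvector of $\sum_j\mathbf P_j$. So Lemma 4.5 applies with $\beta=(1-\epsilon)/(1+\epsilon)$.

*Step 2: the design.* The units are the $n=KN$ pairs $(a,\phi)\in\mathbb F_2^w\times\mathcal B$. Draw $\omega\in\mathbb F_2^\ell$ and $b\in\mathbb F_2^w$ uniformly and independently. Give unit $(a,\phi)$ the label $\phi'\omega+b+a$. With $K$ arms, the label is the arm. With two arms, arm 1 consists of the units labeled $0$. Every label is uniform, and each value occurs once for each $\phi$, so both designs are regular.

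If $\phi$ and $\psi$ share no class, then $\phi-\psi$ has full column rank, so $(\phi-\psi)'\omega$ is uniform. Because $b$ is independent and uniform, the labels of $(a,\phi)$ and $(a',\psi)$ are then independent. Each row of $\mathbf d$ thus has at most $2C_\epsilon q^2Kk$ nonzero entries.

*Step 3: the mimicking covariances.* Suppose $(a,\phi)$ and $(a',\psi)$ can receive the same label. Then $\phi j=\psi j$ forces $j\cdot a=j\cdot a'$, and $\phi=\psi$ forces $a=a'$. So the two units are compatible.

Put $\mathbf Z_1:=\mathbf Z+\beta\sum_jh_jh_j'\otimes\mathbf P_0$. This $n\times n$ matrix is positive semidefinite and annihilates $1_n$. On pairs of units that can share a label, it agrees with $\mathbf I+(\tau-1)\mathbf P$, where
$$\tau:=1+K(\beta q-1)\ge1.$$
As $\epsilon\to0$, we have $\tau\to(K-1)^2$.

With $K$ equal arms, $\boldsymbol\Sigma=\mathbf I_K\otimes\mathbf Z_1$ is a mimicking covariance with shift $(\tau-1)\mathbf I$. Lemma 4.2 gives $\rho\ge\beta(K-1)=\beta\kappa$.

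With two arms, take $c=(1,-1)'$, $s:=1/\tau$ and
$$\boldsymbol\Sigma:=\begin{pmatrix}(1-s^2)\mathbf Z_1&0\\0&0\end{pmatrix}+\begin{pmatrix}s^2&s\\s&1\end{pmatrix}\otimes\mathbf H.$$
This is a mimicking covariance with $\Gamma_{11}=(1-s^2)\tau-1$, $\Gamma_{12}=-s$ and $\Gamma_{22}=-1$. So $c'\boldsymbol\Gamma c=\tau+1/\tau-2$, which tends to $\theta_1^2+\theta_2^2-2$ as $\epsilon\to0$.

In both cases the lower bound does not depend on $\ell$, and it tends to $\kappa$ as $\epsilon\to0$. ∎

**Remark 7.** Parts (a) and (b) of Theorem 2.2 determine the worst case among consistent designs for every rational allocation. Whether root-$n$ consistent designs reach the same value for allocations outside part (c), such as three equal arms, is not settled here.

## Appendix A: Notation Index

| Symbol | Meaning |
|---|---|
| $\mathbf d$, $\tilde{\mathbf d}$ | First-order design matrix and a bounding matrix |
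| $\theta_{ri}$, $\theta_r$ | Odds against assignment to arm $r$ |
| $\eta$ | Largest eigenvalue of any $\mathbf d_{rr}$, divided by $n$ |
| $V(y)$, $v$ | Variance, and its mean in the additive model |
| $\rho$, $\kappa$ | Inflation factor, and its limiting worst-case value |
| $\mathbf M$, $\mathbf L$ | Residual-maker and its expectation |
| $\mathbf P$, $\mathbf H$ | Projections onto constant and centered $n$-vectors |
| $\boldsymbol\Sigma$, $\boldsymbol\Gamma$ | Mimicking covariance and its shift |

## Appendix B: Supplementary Proofs

*Proof of Theorem 3.3.* Fix an arm $r$. Let $a$ be its indicator vector, $N:=1'a$ its size, and $\mathbf D:=\operatorname{diag}(\pi_{r1},\dots,\pi_{rn})$. Then
$$\operatorname{Cov}(a)=\mathbf D\mathbf d_{rr}\mathbf D\preceq\eta n\mathbf D,\qquad \mathrm EN\ge n\underline\pi.$$
Chebyshev's inequality gives $\Pr(N<\mathrm EN/2)\le4\eta/\underline\pi$.

Suppose $1'\mathbf Dx=0$. Then $\mathrm E(a'x)^2\le\eta n\,x'\mathbf Dx$. Also $(a'x)^2/N\le\|x\|^2$ always. Splitting on the event $N<\mathrm EN/2$ gives
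$$\mathrm E\frac{(a'x)^2}{N}\le\frac{2\eta}{\underline\pi}x'\mathbf Dx+\frac{4\eta}{\underline\pi}\|x\|^2\le\gamma\,x'\mathbf Dx.$$
So $x'\mathbf L_rx\ge(1-\gamma)x'\mathbf Dx$. The kernel of $\mathbf L_r$ therefore consists of the constants, and $\widehat V^*$ is conservative by Theorem 3.1.

For $f\perp1_n$, we have $f'\mathbf L_r^+f=\max_x(2f'x-x'\mathbf L_rx)$. Adding a constant to $x$ changes nothing, so the maximum may be restricted to $1'\mathbf Dx=0$. Hence $f'\mathbf L_r^+f\le f'\mathbf D^{-1}f/(1-\gamma)$.

Next, $\mathbf H\mathbf D^{-1}\mathbf H=\mathbf D^{-1}-\mathbf P\mathbf D^{-1}-\mathbf H\mathbf D^{-1}\mathbf P$. The last two terms have rank at most one and norm at most $1/\underline\pi$. Therefore
$$(1-\gamma)\operatorname{tr}(\mathbf H\mathbf d_{rr}\mathbf H\mathbf L_r^+)\le\sum_i\theta_{ri}/\pi_{ri}+2\eta n/\underline\pi.$$
Let $S:=\sum_{r,i}c_r^2/\pi_{ri}$. The Cauchy–Schwarz inequality gives $S\ge n(\sum_r|c_r|)^2$. So by (1),
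$$n^2\,\mathrm E_\mu\widehat V^*\le S(\kappa+2\eta/\underline\pi)/(1-\gamma).$$

Finally, $n^2v=\operatorname{tr}(\mathbf H\mathbf C)$, where $\mathbf C:=\sum_{r,s}c_rc_s\mathbf d_{rs}$. Since $\sum_rc_r=0$, we have $\operatorname{tr}\mathbf C=S$. Since $\mathbf d\succeq0$, every block has norm at most $\eta n$, so $\|\mathbf C\|\le\eta n(\sum_r|c_r|)^2\le\eta S$. Hence $n^2v\ge(1-\eta)S$, and the result follows. ∎

*Proof of Lemma 4.7.* The argument is repeated halving, as in Nitzan, Olevskii and Ulanovskii (2016). It uses Corollary 1.5 of Marcus, Spielman and Srivastava (2015): if $\sum_iu_iu_i'=\mathbf I$ and all $\|u_i\|^2\le\zeta$, then the vectors can be split into two parts, each with $\sum u_iu_i'\preceq(2^{-1/2}+\zeta^{1/2})^2\,\mathbf I$.

Change coordinates on the range of $\mathbf A$ so that $\mathbf A=\mathbf I_D$ and $\|f\|^2=D$. Write $\mathbf A_S$ for the average of $ff'$ over a subfamily $S$. Suppose that $\mathbf A_S\succeq\mathbf I/2$ and that $s:=6\sqrt{D/|S|}<1$.

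Apply the corollary to the vectors $(|S|\mathbf A_S)^{-1/2}f$ with $\zeta=2D/|S|$. The upper bound for one part is a lower bound for the other, so each part $S'$ satisfies
$$\tfrac{1-s}2|S|\mathbf A_S\preceq|S'|\mathbf A_{S'}\preceq\tfrac{1+s}2|S|\mathbf A_S.$$
Taking traces puts $|S'|/|S|$ between $(1-s)/2$ and $(1+s)/2$. Hence
$$\tfrac{1-s}{1+s}\mathbf A_S\preceq\mathbf A_{S'}\preceq\tfrac{1+s}{1-s}\mathbf A_S.$$

Start from the whole family, and pass to the smaller part as long as $|S|>C_\epsilon D$. Successive values of $s$ grow by a factor of at least $\sqrt2$ and stay below $6/\sqrt{C_\epsilon}$. Their sum is thus at most $21/\sqrt{C_\epsilon}$. For $C_\epsilon$ large, the accumulated factors stay in $[1-\epsilon,1+\epsilon]$. This also maintains $\mathbf A_S\succeq\mathbf I/2$ at each step. ∎
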